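# A Short Proof of Strong Conjugate Duality for Homogeneous Quasiconcave Vector-Maximization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of Thang's strong duality theorem for vector-maximization over a compact convex normal set with nonempty interior. The criteria depend on separate blocks of variables and are nonnegative, quasiconcave, positively homogeneous and not identically zero. The primal and dual halves of the theorem follow from one separation lemma, without biconjugation or quasi-supgradients. The primal half needs no continuity, and the dual half needs only upper semicontinuity.

**Keywords** Quasiconjugate duality · Vector-maximization · Weak Pareto efficiency · Separation theorem

**Mathematics Subject Classification (2020)** 90C29 · 90C46 · 49N15

## 1 Introduction

Quasiconjugate duality goes back to Thach [7, 8]. For a nonnegative function $f$ on a nonnegative orthant, the conjugate used here is that of [9]:

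$$f^*(p)=\frac{1}{\sup\{f(x): p^Tx\le 1,\ x\ge 0\}},\qquad p\ge 0, \tag{1}$$

with $1/(+\infty)=0$. Thach and Thang [11] built on it a duality for vector-maximization with polyhedral concave increasing homogeneous criteria, in which a single equation characterizes the weakly efficient points of both problems. A related scheme for cost minimization is given in [10], and another duality based on polar sets in [3]. Reciprocals of indirect utilities, as in (1), have also been used to relate Fisher and Lindahl equilibria [6].

Thang [12, Theorem 9] extended the strong duality theorem of [11] to criteria that are continuous, quasiconcave, increasing, positively homogeneous and positive on the open orthant. His proof is the only one we know at this level of generality. For a weakly efficient primal point, it separates two convex sets, splits the resulting functional into blocks, and treats the degenerate blocks by cases. The remaining blocks are handled by a criterion for quasi-supgradients, which rests on a polarity theorem for level sets. The statement for a weakly efficient dual point is then obtained by symmetry. This requires the biconjugation theorem $f^{**}=f$, the bipolar identity for the feasible set, and the transfer of the hypotheses from $f$ to $f^*$.

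We show that all these auxiliary results can be dispensed with. The key fact is that, for nonzero nonnegative quasiconcave homogeneous criteria, every nonempty convex set of unattainable outcomes is cut off by the outcome of one dual feasible point. Taking this set to be an open orthant gives the primal half of the theorem. Taking it to be a simplex gives the dual half, provided the criteria are upper semicontinuous. Apart from elementary compactness, the only result quoted is the separation theorem in $\mathbb R^n$, and it is invoked once.

The ingredients are classical. Lemma 1 is the familiar identification of (1) with the unit cost function of a homogeneous production function (cf. Shephard [5]). Separating preferred points from feasible ones is the argument of Arrow [1] and Debreu [2], and is also the first step in [12]. The convexity check in Lemma 2 is the standard identity $sU+tU=(s+t)U$ for convex $U$ and $s,t\ge0$ [4, Theorem 3.2]. Our contribution is to carry out the separation for an arbitrary convex set of outcomes, so that it proves the dual half as well.

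Section 2 gives the formula for the quasiconjugate, Section 3 proves the duality theorems, and Section 4 concludes.

## 2 Quasiconjugate of a Homogeneous Function

Inequalities $\ge$ and $>$ between vectors are understood in every coordinate. In this section, $f:\mathbb R^m_+\to\mathbb R_+$ is not identically zero and is positively homogeneous, that is, $f(tx)=tf(x)$ for $t>0$. Then $f(0)=0$, so this identity holds for $t=0$ too. The set

$$U=\{u\in\mathbb R^m_+: f(u)>1\}$$

is nonempty, and it is convex if $f$ is quasiconcave. A small positive multiple of a point of $U$ is admissible in (1). Hence the supremum there is positive, and $f^*$ is finite and nonnegative.

**Lemma 1** *For all $p,x\in\mathbb R^m_+$,*

$$f^*(p)=\inf_{u\in U}p^Tu \qquad\text{and}\qquad f(x)f^*(p)\le p^Tx. \tag{2}$$

*Proof* Let $t>0$. By (1), $f^*(p)<t$ if and only if some $y\ge0$ has $p^Ty\le1$ and $f(y)>1/t$. Putting $u=ty$, this says that some $u\in U$ has $p^Tu\le t$. As $t>0$ is arbitrary, the equality follows.

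The inequality is trivial if $f(x)=0$. Otherwise $x/t\in U$ for $0<t<f(x)$, so $tf^*(p)\le p^Tx$, and we let $t\to f(x)$. □

## 3 Duality for Vector-Maximization Problems

Write the points of $\mathbb R^n=\mathbb R^{n_1}\times\dots\times\mathbb R^{n_k}$ as $x=(x^1,\dots,x^k)$. We make two standing assumptions.

- The set $X\subset\mathbb R^n_+$ is compact and convex, has nonempty interior, and is *normal*: $0\le z\le x\in X$ implies $z\in X$.
- Each $f_i:\mathbb R^{n_i}_+\to\mathbb R_+$ is quasiconcave, positively homogeneous and not identically zero.

Put $P=\{p\in\mathbb R^n_+: p^Tx\le1\ \ \forall x\in X\}$ and

$$F(x)=\big(f_1(x^1),\dots,f_k(x^k)\big),\qquad F^*(p)=\big(f_1^*(p^1),\dots,f_k^*(p^k)\big).$$

The primal problem is to maximize $F$ over $X$, and the dual problem is to maximize $F^*$ over $P$. A point $\bar x\in X$ is *primal weakly efficient* if no $x\in X$ has $F(x)>F(\bar x)$. A point $\bar p\in P$ is *dual weakly efficient* if no $p\in P$ has $F^*(p)>F^*(\bar p)$. The duality relation is

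$$F(\bar x)^TF^*(\bar p)=\sum_{i=1}^k f_i(\bar x^i)f_i^*(\bar p^i)=1. \tag{3}$$

We begin with weak duality, which is due to Thach and Thang [11] (see [12, Theorems 7 and 8]). We include the proof for completeness.

**Theorem 1** (Weak duality) *For all $x\in X$ and $p\in P$ we have $F(x)^TF^*(p)\le1$. If $\bar x\in X$ and $\bar p\in P$ satisfy (3), then both are weakly efficient.*

*Proof* Summing the inequality in (2) over the blocks gives $F(x)^TF^*(p)\le p^Tx\le 1$. If (3) holds, then $F(\bar x)$ and $F^*(\bar p)$ are nonnegative and nonzero. Increasing all coordinates of either vector would therefore make their product exceed $1$. □

Call $a\in\mathbb R^k_+$ *unattainable* if no $x\in X$ has $F(x)\ge a$. We use the separation theorem in the following form [4, Theorems 11.1 and 11.3]: if $C,D\subset\mathbb R^n$ are nonempty, convex and disjoint, then some $p\ne0$ satisfies $\sup_{y\in D}p^Ty\le\inf_{z\in C}p^Tz$.

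**Lemma 2** *If $A\subset\mathbb R^k_+$ is a nonempty convex set of unattainable vectors, then there is $p\in P$ such that*

$$a^TF^*(p)\ge1\qquad\forall a\in A. \tag{4}$$

*Proof* Let $U_i=\{u\in\mathbb R^{n_i}_+:f_i(u)>1\}$, and consider the nonempty set

$$C=\{(a_1u^1,\dots,a_ku^k): a\in A,\ u^1\in U_1,\dots,u^k\in U_k\}.$$

It is convex. Indeed, let $a,a'\in A$, $u^i,v^i\in U_i$ and $\lambda\in[0,1]$. Then $\lambda a+(1-\lambda)a'\in A$, and

$$\lambda a_iu^i+(1-\lambda)a_i'v^i=\big(\lambda a_i+(1-\lambda)a'_i\big)w^i$$

for some $w^i$ on the segment $[u^i,v^i]\subset U_i$.

By homogeneity, each $z\in C$ satisfies $F(z)\ge a$ for some $a\in A$, so $z\notin X$. Since $z\ge0$ and $X$ is normal, $z$ also lies outside the convex set $D=X-\mathbb R^n_+$. Hence some $p\neq0$ satisfies

$$\sup_{y\in D}p^Ty\le\inf_{z\in C}p^Tz .$$

The supremum is finite, which forces $p\ge0$. It is positive, because $X$ contains a vector $x>0$. Scale $p$ so that the supremum equals $1$. Then $p\in P$, and

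$$\sum_{i=1}^k a_i\,(p^i)^Tu^i\ge1\qquad\forall a\in A,\ u^1\in U_1,\dots,u^k\in U_k .$$

Taking the infimum over each $u^i$ and using Lemma 1 gives (4). □

We can now prove the main theorem.

**Theorem 2** (Strong duality) *Under the standing assumptions, the following hold.*

(i) *If $\bar x$ is primal weakly efficient, then some $\bar p\in P$ satisfies (3).*

(ii) *If each $f_i$ is upper semicontinuous and $\bar p$ is dual weakly efficient, then some $\bar x\in X$ satisfies (3).*

*Proof* By Theorem 1, it suffices in each case to obtain $F(\bar x)^TF^*(\bar p)\ge1$.

(i) The open orthant $A=\{a\in\mathbb R^k: a>F(\bar x)\}$ consists of unattainable vectors. Take $\bar p$ from Lemma 2 and let $a\to F(\bar x)$ in (4).

(ii) By upper semicontinuity and compactness, $F$ is bounded on $X$, and $F(x)^TF^*(\bar p)$ attains its maximum over $X$ at some $\bar x$. Suppose this maximum is less than $1$. Then any $c>F^*(\bar p)$ close enough to $F^*(\bar p)$ satisfies $c^TF(x)<1$ for all $x\in X$. So the simplex $A=\{a\in\mathbb R^k_+: c^Ta=1\}$ consists of unattainable vectors. Take $p\in P$ from Lemma 2. At the vertices $a=e_i/c_i$ of $A$, where $e_i$ is the $i$th unit vector, (4) reads $f_i^*(p^i)\ge c_i$. Thus $F^*(p)\ge c>F^*(\bar p)$, contradicting the weak efficiency of $\bar p$. □

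*Remark 1* The criteria in [12, Theorem 9] are continuous and satisfy our standing assumptions, so Theorem 2 contains both halves of that result. Monotonicity and positivity on the whole open orthant were not used. For instance, the criterion $\max\{x_1-x_2,0\}$ is allowed.

*Remark 2* In [12], a criterion that is homogeneous of degree $\alpha_i>0$ is replaced by $f_i^{1/\alpha_i}$ before the dual is formed, and Theorem 2 applies to these functions. By (1), $(f_i^{1/\alpha_i})^*=(f_i^*)^{1/\alpha_i}$, and taking powers does not change the weakly efficient points of either problem. So Theorem 2 also holds for the original criteria, with (3) replaced by

$$\sum_{i=1}^k\big(f_i(\bar x^i)f_i^*(\bar p^i)\big)^{1/\alpha_i}=1 .$$

The semicontinuity assumption in part (ii) cannot be omitted.

*Example 1* Let $k=1$ and $X=\{x\in\mathbb R^2_+:x_1+x_2\le1\}$, so that $P=[0,1]^2$. Define $f(x)=2x_1+x_2$ if $x_2>0$, and $f(x)=0$ if $x_2=0$. The standing assumptions hold, and Lemma 1 gives $f^*(p)=\min\{p_1/2,\,p_2\}$. Thus $\bar p=(1,1)$ is dual optimal, with $f^*(\bar p)=1/2$. But $f<2$ on $X$, so no $\bar x\in X$ satisfies (3).

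## 4 Conclusions

Both halves of the strong duality theorem of [12] come from Lemma 2, applied to an orthant and to a simplex. The argument covers nonzero nonnegative quasiconcave homogeneous criteria on separate blocks, over a compact convex normal set with nonempty interior, with upper semicontinuity added for the dual half. Theorems 1 and 2(i) also show that $\bar x\in X$ is weakly efficient exactly when (3) holds for some $\bar p\in P$. This is the characterization used in [12, Section 5] to rewrite optimization over the weakly efficient set as a bilevel problem.
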